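\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,framed}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Miss}{\mathrm{Miss}}

\begin{document}

\title{Discriminating Traces with Noisy Time:\\ The Cost of Overlapping Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much does measurement noise add to the cost of explaining a program's running times? We study this question for the maximum likelihood conjunctive discriminants of Tizpaz-Niari et al. Suppose there are $m$ predicates, and the label distribution of each trace is confined to $w\ge2$ consecutive labels. We show that an optimal discriminant can be found in time $2^{(w-1)m}$ times a polynomial, for any number of labels, and by a linear program of that size. We then prove two matching lower bounds. First, for every $w$ and $\varepsilon>0$, there are instances with constantly many labels and $O(m^2)$ traces whose exact linear programming formulations need $2^{(w-1-\varepsilon)m}$ inequalities. This bound is unconditional. Second, $w-1$ is the optimal running-time exponent for deciding whether the maximum likelihood is nonzero, for every $w$, if and only if the Primal Pathwidth SETH holds. The bound on the noise matters: with untruncated Gaussian noise, the problem is NP-hard already for logarithmically many predicates.
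\end{abstract}

\section{Introduction}

An analyst who sees a program run quickly on some inputs and slowly on others wants to know which internal events account for the difference. Tizpaz-Niari, {\v C}ern\'y, Chang, Sankaranarayanan and Trivedi~\cite{TCCST} formalized this task as \emph{trace-set discrimination}. Running times are grouped into $K$ labels. Each of $N$ traces records the values of $m$ predicates and, since measurements are noisy, a distribution over the labels. A \emph{conjunctive discriminant} is a list of $K$ conjunctions, one for each label, and a trace receives the label of the first conjunction it satisfies.

They proved that finding a discriminant of maximum likelihood is NP-hard and gave an exact integer linear program (ILP) for two labels. For more labels, they apply the ILP to one label at a time. This leaves a wide gap. Their recursion searches $K-1$ spaces of size $2^m$, but it need not find an optimum. Exhaustive search does find one, after inspecting $2^{(K-1)m}$ candidates. Where between these two costs does the problem lie?

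We answer in terms of the \emph{width} $w$ of an instance, the number of consecutive labels over which one measurement can be spread. Instances of width one are solvable in polynomial time. Each further label of overlap costs a factor of $2^m$, in the following senses.

\begin{itemize}
\item We give an exact algorithm with running time $2^{(w-1)m}$ times a polynomial, and an exact linear program (LP) with $2K(m+1)2^{(w-1)m}$ inequalities (Theorem~\ref{thm:upper}).

\item We prove, without any complexity assumption, that no LP formulation has a smaller exponent. For each $w\ge2$ and $\varepsilon>0$, there are instances with constantly many labels and $O(m^2)$ traces that need $2^{(w-1-\varepsilon)m}$ inequalities (Theorem~\ref{thm:lp}). Here, as in the ILP of~\cite{TCCST}, the numerical probabilities enter only through the objective.

\item We characterize when arbitrary algorithms can do better. Let $\pi\le1$ be the optimal exponent of 3-SAT parameterized by primal pathwidth. The optimal exponent for deciding whether a discriminant of nonzero likelihood exists lies between $(w-1)\pi$ and $\min\{w-1,w\pi\}$. It therefore equals $w-1$ for all $w$ exactly when $\pi=1$, which is the Primal Pathwidth SETH of Lampis~\cite{Lampis} (Theorem~\ref{thm:time}).

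\item We show that untruncated Gaussian tails rule out time $2^{O(m)}\poly(K,N)$ unless $\mathrm{P}=\mathrm{NP}$, and time $f(K)2^{O(m)}\poly(N)$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:gauss}).
\end{itemize}

We do not assume the Exponential Time Hypothesis or its strong form SETH, since recent preprints report subexponential algorithms for $k$-SAT (see~\cite{RingCSP,SH}). Those bounds are in terms of the number of variables, which can be far larger than the pathwidth. We know of no proof that $\pi<1$, and Theorem~\ref{thm:time} holds whatever the value of $\pi$ is.

\section{Overlapping Labels by Example}

\subsubsection*{Failure of Label-by-Label Learning.}
Consider three traces, each spread over at most two adjacent labels.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cccccc}
\toprule
trace & $p_1$ & $p_2$ & label 1 & label 2 & label 3\\
\midrule
1 & false & true & $1/3$ & $2/3$ & $0$\\
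2 & true & false & $1/3$ & $2/3$ & $0$\\
3 & false & false & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The recursion of~\cite{TCCST} first separates label 1 from the other two. The unique best conjunction for this purpose is $p_1\wedge p_2$, which scores $4/9$ and accepts none of the traces. Traces 1 and 2 must now receive label 2. The only conjunction accepting both is \texttt{true}, and it also accepts trace 3. Every completion therefore has likelihood $0$. The discriminant $\langle p_1,p_2,\texttt{true}\rangle$ has likelihood $2/9$.

\subsubsection*{Conjunctions as Memory.}
In any discriminant of nonzero likelihood for this example, the first conjunction uses exactly one predicate and the second uses the other. One bit is thus passed from label 1 to label 2. Larger gadgets pass almost $m$ bits. With width $w$, we can pass them from label $j$ to label $j+w-1$ without disturbing the labels in between. The list then carries $w-1$ interleaved tracks of almost $m$ bits each. Both lower bounds for bounded width run a computation in this memory.

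\section{Bounded-Width Discrimination Problem}

Write $[n]=\{1,\dots,n\}$, and let $\log$ have base two. A set \emph{hits} another set if they intersect, and \emph{misses} it otherwise. The predicates are $P=\{p_1,\dots,p_m\}$, and the labels are $[K]$, numbered in the order in which the discriminant tries them. The first definition restates the model of~\cite{TCCST} in terms of sets.

\begin{definition}[Traces and Discriminants]
An instance $I$ consists of traces $(R_i,d_i)$ for $i\in[N]$. The \textbf{valuation} $R_i\subseteq P$ is the set of predicates that are false on the trace, and $d_i$ is a distribution on $[K]$. A \textbf{discriminant} is a tuple $\Psi=(S_1,\dots,S_K)$ of subsets of $P$ with $S_K=\emptyset$, where $S_j$ stands for the conjunction of its members. The label of a valuation and the likelihood of $\Psi$ are
\[
\Psi(R)=\min\{j: S_j\text{ misses }R\},\qquad
\lambda(\Psi)=\prod_{i=1}^N d_i(\Psi(R_i)).
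\]
We call $\Psi$ \textbf{feasible} if $\lambda(\Psi)>0$.
\end{definition}

Until Section~\ref{sec:gauss}, probabilities are explicitly given rationals, and $|I|$ is the bit length of the instance.

\begin{definition}[Width]
An instance has \textbf{width} $w$ if the support of every $d_i$ is contained in $w$ consecutive labels.
\end{definition}

For example, let the labels be consecutive time intervals of length at least $\Delta$, and let the measurement error be at most $\rho$. Then the instance has width $\lceil2\rho/\Delta\rceil+1$.

Width one is easy. For $j<K$, let $S_j$ contain all predicates that are true on every trace with label $j$. Any feasible discriminant can be enlarged to this one without changing a label, so it is the only candidate that needs checking. From now on $w\ge2$, and we write $r=w-1$.

\begin{definition}[LP Formulations]
For a discriminant $\Psi$, let $z^\Psi\in\{0,1\}^{[N]\times[K]}$ have $z^\Psi_{ij}=1$ exactly when $\Psi(R_i)=j$. The \textbf{label polytope} of $I$ is the convex hull of the vectors $z^\Psi$ over all feasible $\Psi$. An \textbf{LP formulation} of a polytope is a system of linear equations and inequalities, in any number of variables, whose solution set is mapped onto the polytope by an affine map. Its \textbf{size} is the number of inequalities.
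\end{definition}

This is the usual notion of an extended formulation~\cite{Yannakakis}. The label polytope depends only on the valuations and the supports. The log-likelihood is the linear objective $\sum z_{ij}\log d_i(j)$, summed over pairs with $d_i(j)>0$. Passing to a face or an affine image of a polytope does not increase the size needed.

\begin{theorem}\label{thm:upper}
For an instance of width $w\ge2$, a maximum likelihood discriminant can be found in time $2^{(w-1)m}\poly(|I|)$. The label polytope has an LP formulation of size at most $2K(m+1)2^{(w-1)m}$.
\end{theorem}

\begin{proof}
Let $t_i$ be the largest label in the support of $d_i$. Consider a label $j$, a tuple $\omega=(S_{j-r},\dots,S_{j-1})$, and a trace $i$ with $t_i=j$. Entries of $\omega$ with index below $1$ are placeholders. Let $\ell_i(\omega)$ be the least $h$ with $\max\{1,j-r\}\le h<j$ such that $S_h$ misses $R_i$. If there is no such $h$, let $\ell_i(\omega)=j$. Put
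\[
A_j(\omega)=P\setminus\bigcup\{R_i: t_i=j,\ \ell_i(\omega)=j\}.
\]
We claim that a discriminant is feasible if and only if the following hold for every $j$, where $\omega_j$ is the tuple of the $r$ sets preceding $S_j$:
\begin{itemize}
\item[(a)] $S_j$ hits $R_i$ whenever $t_i\ge j+w$;
\item[(b)] $S_j\subseteq A_j(\omega_j)$;
\item[(c)] $d_i(\ell_i(\omega_j))>0$ whenever $t_i=j$.
\end{itemize}
Indeed, (a) says that no trace $i$ gets a label below $t_i-r$. Given (a), condition (b) says that no trace $i$ gets a label above $t_i$. Given both, the label of trace $i$ is $\ell_i(\omega_{t_i})$, and (c) says that this label lies in its support.

We encode these conditions in an acyclic graph. It has nodes $(j,\omega)$ for $j\in[K+1]$ and $\omega\in(2^P)^r$. It also has nodes $(j,\mu,A,h)$ for $j\in[K]$, $\mu\in(2^P)^{r-1}$, $A\subseteq P$ and $0\le h\le m$. There are three kinds of arcs.
\begin{enumerate}
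\item If $\omega$ satisfies (c) at $j$, an arc leads from $(j,\omega)$ to $(j,\mu,A_j(\omega),0)$, where $\mu$ is $\omega$ without its first entry. This arc \emph{assigns} the label $\ell_i(\omega)$ to each trace with $t_i=j$. Its weight is the product of the probabilities of these labels.
\item For $h\in[m]$, arcs of weight one lead from $(j,\mu,A,h-1)$ to $(j,\mu,A,h)$ and to $(j,\mu,A\setminus\{p_h\},h)$.
\item If $S$ satisfies (a) at $j$, an arc of weight one leads from $(j,\mu,S,m)$ to $(j+1,(\mu,S))$. For $j=K$ we also require $S=\emptyset$.
\end{enumerate}
There are at most $K(2m+2)2^{rm}$ arcs. Arcs of the second kind select an arbitrary subset of $A_j(\omega)$. Hence the paths from $(1,(\emptyset,\dots,\emptyset))$ to layer $K+1$ spell exactly the feasible discriminants. Each such path assigns every trace its label under that discriminant, and the product of its weights is the likelihood.

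A path of maximum product is found by dynamic programming, with numbers of $\poly(|I|)$ bits. If there is no path, every discriminant has likelihood zero.

For the LP, take the unit flows from the source to layer $K+1$. These are the convex combinations of paths, and they are described by equations and one nonnegativity constraint per arc. Map a flow to the vector whose entry $z_{ij}$ is the total flow on arcs that assign label $j$ to trace $i$. \qed
\end{proof}

\section{Lower Bound Analysis}

We first turn discriminants into the memory of a simple kind of program. We then apply this construction to linear programs and to general algorithms.

\subsection{Encoding Programs in Traces}\label{sec:encode}

\paragraph{Addressing Conjunctions.}
We call the first $k$ positions of a discriminant \emph{rows}, where $2\le k<K$. The predicates consist of a set $U$ of \emph{columns} and a set $G$ of \emph{guards}. Given a coloring of the rows with $c$ colors, let $G=[c]\times[\lceil\log k\rceil]\times\{0,1\}$, and give row $j$ the address
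\[
T_j=\{(\text{color of }j,\ h,\ \text{bit $h$ of }j-1): h\in[\lceil\log k\rceil]\}.
\]
For a set $J$ of rows with distinct colors and a set $Q\subseteq U$, define the valuation
\[
R(J,Q)=Q\cup\Big(G\setminus\bigcup_{j\in J}T_j\Big).
\]
Call a discriminant \emph{guarded} if $S_j\cap G=T_j$ for all $j\in[k]$, and write $X_j=S_j\cap U$. The union of the addresses in $J$ contains no other address. So, for a guarded discriminant and $j\in[k]$,
\begin{equation}\label{eq:address}
S_j\text{ misses }R(J,Q)\iff j\in J\text{ and }X_j\text{ misses }Q.
\end{equation}
To enforce the guards, we use the valuations $E_j=R(\{j\},\emptyset)$ and $E_{j,g}=E_j\cup\{g\}$ for $g\in T_j$. For any set $S$ of predicates,
\begin{equation}\label{eq:guard}
S\cap G=T_j\iff S\text{ misses }E_j\text{ and hits }E_{j,g}\text{ for all }g\in T_j.
\end{equation}
In particular, a discriminant is guarded if and only if it gives each $E_j$ the label $j$ and each $E_{j,g}$ a label above $k$.

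\begin{definition}[Row Systems]
A \textbf{row system} has unknown sets $X_1,\dots,X_k\subseteq U$ and two kinds of constraints. The constraint $\Hit(j,Q)$ requires $X_j$ to hit $Q$. The constraint $\Miss(J,Q)$ requires $X_j$ to miss $Q$ for some $j\in J$. The system has \textbf{span} $w$ if every such $J$ lies within $w$ consecutive rows.
\end{definition}

\begin{lemma}\label{lem:system}
From a row system with span $w$, $k\ge w$ rows and $C$ constraints, one can construct in polynomial time an instance with
\[
m=|U|+2w\lceil\log k\rceil,\qquad K=k+w,\qquad N=C+k(1+\lceil\log k\rceil),
\]
in which every support consists of exactly $w$ consecutive labels. For any choice of positive probabilities on these supports, the following hold.
\begin{itemize}
\item[(i)] For every solution $X$, the discriminant with $S_j=T_j\cup X_j$ for $j\le k$ and $S_j=\emptyset$ for $j>k$ is feasible.
\item[(ii)] After a permutation of its first $k$ sets, every feasible discriminant is guarded and its sets $X_j$ form a solution. If each $E_j$ receives label $j$, no permutation is needed.
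\end{itemize}
\end{lemma}

\begin{proof}
Color the rows by their residues modulo $w$. There are two kinds of traces.
\begin{itemize}
\item The \emph{early} traces are the $E_j$, and $R(J,Q)$ for each constraint $\Miss(J,Q)$. The support is an interval of $w$ labels inside $[k]$ that contains $j$ or $J$, respectively.
\item The \emph{late} traces are the $E_{j,g}$, and $R(\{j\},Q)$ for each constraint $\Hit(j,Q)$. The support is $\{k+1,\dots,k+w\}$.
\end{itemize}
In (i), each early trace gets a label in its set $\{j\}$ or $J$, and each late trace gets label $k+1$, by \eqref{eq:address} and \eqref{eq:guard}.

For (ii), let $\tau(j)\le k$ be the label of $E_j$. The set $S_{\tau(j)}$ misses $E_j$ and hits all late traces, so $S_{\tau(j)}\cap G=T_j$ by \eqref{eq:guard}. The addresses are distinct, so $\tau$ is a permutation. Move $S_{\tau(j)}$ to position $j$. The result is guarded. Each early trace is still missed by one of the first $k$ sets, and each late trace is still hit by all of them. By \eqref{eq:address}, all constraints hold. \qed
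\end{proof}

\paragraph{Programs.}
Fix an even number $b\ge2$. A \emph{block} is a copy of $[b]$, and different blocks are disjoint. A \emph{value} of a block is a subset of size $b/2$. The number of values is $q=\binom{b}{b/2}\ge2^b/(b+1)$.

\begin{definition}[Test Programs]
A \textbf{test program} has $n$ main blocks, $n'$ scratch blocks and $L$ stages. Each stage specifies a set of \textbf{live} blocks and at most $F$ \textbf{tests}, which are subsets of the union of its live blocks. A \textbf{run} gives a value to every live block at every stage, subject to two rules:
\begin{itemize}
\item the union of the values at a stage hits every test of that stage;
\item a block that is live at two consecutive stages has the same value at both.
\end{itemize}
\end{definition}

A value differs from a value $H$ of the same block exactly when it hits the complement of $H$ in that block. One test can thus exclude exactly one combination of values of given blocks. Consequently, \emph{any condition on the values of $t$ live blocks can be expressed by at most $q^t$ tests}.

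\paragraph{From Programs to Row Systems.}
The columns consist of $\lceil n/r\rceil+n'$ \emph{slots} of $b$ columns each, together with \emph{flags} $f_1,\dots,f_F$. Assign to each block its own pair of a \emph{track} $a\in[r]$ and a slot, with all scratch blocks on track $1$. We identify the elements of a block with the columns of its slot.

There are $k=2rL\ge w$ rows. For stage $s$ and track $a$, the \emph{value row} is $j(s,a)=(2s-2)r+a$, and the \emph{complement row} is $j(s,a)+r$. We impose the following constraints.
\begin{itemize}
\item[(C1)] Suppose a block on track $a$ is live at stage $s$, and let $j=j(s,a)$. Impose $\Hit(j,Q)$ and $\Hit(j+r,Q)$ for every subset $Q$ of its slot with $|Q|=b/2+1$. Impose $\Miss(\{j,j+r\},\{p\})$ for every column $p$ of its slot.
\item[(C2)] If that block is also live at stage $s+1$, impose $\Miss(\{j+r,j+2r\},\{p\})$ for every column $p$ of its slot.
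\item[(C3)] Let $e$ be test number $h$ of stage $s$, and let $e_a$ be the set of columns of its elements on track $a$. Impose $\Hit(j(s,a),e_a\cup\{f_h\})$ for every $a\in[r]$. Impose $\Miss(\{j(s,1),\dots,j(s,r)\},\{f_h\})$.
\end{itemize}
The system has span $r+1=w$ and $b(\lceil n/r\rceil+n')+F$ columns. For fixed $b$ and $w$, it has $O(L(n+n'+F))$ constraints.

\begin{lemma}\label{lem:program}
In every solution of this system, the value rows spell a run on the slots of live blocks, and the complement rows hold the complementary values. Conversely, every run is spelled by a solution in which, at each stage, both rows of each track are empty on every slot that holds no live block of that track.
\end{lemma}

\begin{proof}
Consider a solution and a live block. By (C1), its value row and its complement row each contain at least $b/2$ columns of its slot, and they share none. So they hold complementary values. If the block stays live, (C2) makes its next value disjoint from the present complement, and hence equal to the present value. For a test $e$, the last constraint of (C3) provides a track $a$ whose value row omits $f_h$. That row must hit $e_a$, so the test is passed.

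Conversely, write the values of a run and their complements in the appropriate rows and slots, and leave the other slots empty. For test number $h$ of stage $s$, choose a track on which it is hit. Put $f_h$ in the value rows of all other tracks at stage $s$. All constraints then hold. \qed
\end{proof}

\subsection{Linear Programming Approach}

We need a polytope whose formulations are almost as large as its number of vertices. For $x\in[q]^n$, let $\chi^x\in\{0,1\}^{[n]\times[q]}$ be the indicator vector of $\{(i,x_i):i\in[n]\}$. The next proof adapts the induction of Kaibel and Weltge~\cite{KW} to large alphabets.

\begin{lemma}\label{lem:polytope}
Let $\mathcal V\subseteq\{0,1\}^{[n]\times[q]}$ contain $\chi^x$ for every $x\in[q]^n$. Every LP formulation of $\mathrm{conv}\{\chi\chi^{\top}:\chi\in\mathcal V\}$ has size at least $(q/2)^n-1$.
\end{lemma}

\begin{proof}
For $y=(y_1,\dots,y_n)\in(2^{[q]})^n$, let $h(x,y)$ be the number of indices $i$ with $x_i\in y_i$. Regard $y$ as a subset of $[n]\times[q]$, and define the affine function
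\[
\Lambda_y(Z)=\sum_{u,v\in y}Z_{uv}-2\sum_{u\in y}Z_{uu}+1.
\]
At $Z=\chi\chi^\top$ it equals $(\sum_{u\in y}\chi_u-1)^2$, so it is nonnegative on the polytope. At the point given by $\chi^x$ it equals $(h(x,y)-1)^2$. Call a rectangle $A\times B\subseteq[q]^n\times(2^{[q]})^n$ \emph{valid} if it contains no pair with $h=1$.

\emph{A formulation of size $s$ gives $s+1$ valid rectangles that cover all pairs with $h=0$.} This step is the covering argument of Yannakakis~\cite{Yannakakis}. For each $x$, choose a solution $\hat x$ of the formulation that maps to $\chi^x(\chi^x)^\top$. If $y\ne\emptyset$, the solutions whose images satisfy $\Lambda_y=0$ form a nonempty face. This face is obtained by making some set $I_y$ of inequalities tight. Thus $h(x,y)\ne1$ if and only if some inequality in $I_y$ is strict at $\hat x$. For each inequality $\iota$, take the rectangle
\[
\{x:\iota\text{ is strict at }\hat x\}\times\{y\ne\emptyset:\iota\in I_y\}.
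\]
These rectangles and $[q]^n\times\{\emptyset\}$ form the required cover.

\emph{A valid rectangle contains at most $2^{qn}$ pairs with $h=0$.} We use induction on $n$, the case $n=0$ being trivial. Let $A\times B$ be valid. For $S\subseteq[q]$, define sets of prefixes of length $n-1$ by
\begin{align*}
A^S&=\{x':(x',a)\in A\text{ for some }a\in S\},\\
B^S&=\{y':(y',Y)\in B\text{ for some }Y\subseteq[q]\setminus S\}.
\end{align*}
Every pair in $A^S\times B^S$ extends to a pair in $A\times B$ with the same value of $h$. Hence $A^S\times B^S$ is valid.

Fix prefixes with $h(x',y')=0$, and put $A'=\{a:(x',a)\in A\}$ and $B'=\{Y:(y',Y)\in B\}$. By validity, every $Y\in B'$ is disjoint from $A'$. Map a pair $(a,Y)\in A'\times B'$ to
\[
S=\{a\}\cup\big([q]\setminus(A'\cup Y)\big).
\]
This map is injective, since $\{a\}=S\cap A'$ and $Y=[q]\setminus(A'\cup S)$. Moreover, $a\in S$ and $Y$ misses $S$, so $(x',y')\in A^S\times B^S$. The number of extensions of $(x',y')$ in $A\times B$ is therefore at most the number of sets $S$ with $(x',y')\in A^S\times B^S$. Summing over $(x',y')$ and applying the induction hypothesis to each $S$ gives the bound $2^q\cdot2^{q(n-1)}$.

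There are $(q2^{q-1})^n$ pairs with $h=0$ in total. Hence $s+1\ge(q/2)^n$. \qed
\end{proof}

\begin{theorem}\label{thm:lp}
For every $w\ge2$ and $\varepsilon>0$ there is a constant $K$ with the following property. For infinitely many $m$, there is an instance of width $w$ with $m$ predicates, $K$ labels and $O(m^2)$ traces such that every LP formulation of its label polytope has size at least $2^{(w-1-\varepsilon)m}$. For $w=2$, one can take $K=2$.
\end{theorem}

\begin{proof}
We choose constants $b$ and $D\ge2$ below. Let $n$ be a multiple of $rD$. Take $n$ main blocks, divided into $D$ equal groups, and $n'=2n/D$ scratch blocks. For each unordered pair of distinct groups, the program has two consecutive stages.
\begin{itemize}
\item In the \emph{copy stage}, all blocks are live. The tests force the scratch blocks to have the values of the blocks in the two groups, under a fixed bijection.
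\item In the \emph{idle stage}, only the main blocks are live, and there are no tests.
\end{itemize}
Thus $L=D(D-1)$, and $F=n'q^2$ suffices. Identify the values of a block with $[q]$. In a run, the main blocks keep the same values $x\in[q]^n$ throughout, and every $x$ occurs in some run.

Form the row system of this program, and add the following \emph{probes}. For each copy stage $s$, let $j=j(s,1)+r$ be its complement row on track $1$. For any values $H,H'$ of any two scratch blocks, possibly the same block, add the constraint $\Miss(\{j,j+r\},H\cup H')$. Row $j+r$ belongs to an idle stage. In the solutions given by the converse part of Lemma~\ref{lem:program}, it is empty on the scratch slots. These solutions therefore satisfy the probes.

Apply Lemma~\ref{lem:system}, and consider the face of the label polytope on which each $E_j$ receives label $j$. By Lemmas~\ref{lem:system} and~\ref{lem:program}, each vertex of this face comes from a guarded discriminant that spells a run, and every run occurs. By \eqref{eq:address}, the trace of a probe receives label $j$ exactly when the complement row $j$ misses $H\cup H'$. This happens exactly when the two scratch blocks have the values $H$ and $H'$.

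Any two main blocks are copied together at some stage. So each entry of $\chi^x(\chi^x)^\top$ is given by a fixed coordinate of the label vector, and the face projects onto $\mathrm{conv}\{\chi^x(\chi^x)^\top:x\in[q]^n\}$. By Lemma~\ref{lem:polytope}, every formulation has size at least $(q/2)^n-1$.

It remains to count. The number $K=2rL+w$ is constant, $N=O(n^2)$, and
\[
m=n\Big(\frac br+\frac{2(b+q^2)}{D}\Big)+O(1),\qquad
\log\big((q/2)^n\big)\ge n\big(b-\log(b+1)-1\big).
\]
Choose $b$ large, and then $D$ large. For all large $n$, the second quantity is at least $(r-\varepsilon/2)m$, which proves the general statement.

For two labels, let the predicates be the $m=bn$ elements of $n$ blocks. For block $i$ and value $H$, let $\overline H_i$ be the complement of $H$ in that block. For every two pairs $(i,H)$ and $(i',H')$, take a trace with valuation $\overline H_i\cup\overline{H'}_{i'}$ and support $\{1,2\}$. Let $\chi_{(i,H)}$ indicate that $S_1$ misses $\overline H_i$. The trace receives label $1$ exactly when $\chi_{(i,H)}\chi_{(i',H')}=1$. Taking $S_1$ to be a union of one value from each block yields every $\chi^x$. Lemma~\ref{lem:polytope} again gives size at least $(q/2)^n-1$, which is at least $2^{(1-\varepsilon)m}$ for large $b$ and $n$. \qed
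\end{proof}

The last case concerns the very problem solved by the ILP of~\cite{TCCST}. Replacing its integrality constraints by linear ones can require almost as many inequalities as there are conjunctions, even if new variables are allowed.

\subsection{General Algorithms}

The \emph{primal graph} of a CNF formula joins two variables if they share a clause. Let $\pi$ be the infimum of all $c\ge0$ such that 3-SAT can be decided in time $2^{c\cdot\pw}$ times a polynomial in the input size, given a path decomposition of the primal graph of width $\pw$. Dynamic programming gives $\pi\le1$. The \emph{Primal Pathwidth SETH}~\cite{Lampis} is the statement that $\pi=1$.

Let $e_w$ be the infimum of all $c\ge0$ such that the existence of a feasible discriminant for instances of width $w$ can be decided in time $2^{cm}\poly(|I|)$. Any algorithm that approximates the maximum likelihood within a finite factor solves this decision problem.

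\begin{theorem}\label{thm:time}
For every $w\ge2$,
\[
(w-1)\pi\ \le\ e_w\ \le\ \min\{w-1,\ w\pi\}.
\]
Consequently, $e_w=w-1$ for all $w\ge2$ if and only if the Primal Pathwidth SETH holds. Moreover:
\begin{itemize}
\item[(i)] The lower bound holds even if all $d_i$ are shifts of any one fixed rational distribution whose support is $w$ consecutive labels.
\item[(ii)] For every $c>\pi$, given $\gamma\in(0,1)$, a discriminant with at least $1-\gamma$ times the maximum likelihood can be found in time $2^{cwm}\poly(|I|,1/\gamma)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a 3-CNF formula with a path decomposition of width $\pw$, and let $\nu$ be their total size. By inserting bags, we may assume that each bag introduces at most one new variable.

Fix $b$, put $\beta=\lfloor\log q\rfloor$, and fix a surjection from the values of a block onto $\{0,1\}^\beta$. Each block thus stores $\beta$ one-bit \emph{registers}. Use $n=\lceil(\pw+1)/\beta\rceil$ main blocks and one scratch block. When a variable is introduced, give it a register in a main block that no other variable of that bag uses.

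The program treats the bags in order. If a bag introduces a variable whose register lies in block $B$, we add four stages.
\begin{enumerate}
\item All blocks are live. The tests say that the scratch block stores the same bits as $B$, except possibly in that register.
\item All blocks except $B$ are live.
\item All blocks are live. The tests say that $B$ and the scratch block have the same value.
\item Only the main blocks are live.
\end{enumerate}
These stages write an arbitrary bit in the chosen register and preserve all other registers of the main blocks. Then, for each clause contained in the bag, we add a stage at which only the main blocks are live. Its tests say that the registers satisfy the clause. Each condition involves at most three blocks, so $F=q^3$ suffices, and $L=\poly(\nu)$.

The register of a variable is not overwritten while the variable remains in the bags, and every clause lies in some bag. The bits written in a run therefore form a satisfying assignment. Conversely, writing the bits of a satisfying assignment gives a run. Lemmas~\ref{lem:program} and~\ref{lem:system} now yield, in polynomial time, an instance that has a feasible discriminant exactly when the formula is satisfiable. For fixed $b$ and $w$, it has
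\[
m\le\frac{b}{\beta r}\,\pw+O(\log\nu)
\]
predicates. Hence $\pi\le e_w b/(\beta r)$. Since $b/\beta\to1$ as $b\to\infty$, we get $e_w\ge r\pi$. Lemma~\ref{lem:system} allows any positive probabilities on the supports, which proves (i).

\emph{Upper bounds.} Theorem~\ref{thm:upper} gives $e_w\le w-1$. We prove (ii), which implies $e_w\le w\pi$.

Let $M=\lceil2N/\gamma\rceil$. Whenever $d_i(j)>0$, choose a nonnegative integer cost $c_i(j)$ within $1$ of $-M\log d_i(j)$. A feasible discriminant of minimum total cost has log-likelihood within $2N/M\le\gamma$ of the optimum. This suffices, since $2^{-\gamma}\ge1-\gamma$. Total costs have $O(\log(|I|/\gamma))$ bits.

For a threshold $\theta$, we express in 3-CNF that some feasible discriminant has cost at most $\theta$. Use one variable for each statement $p\in S_j$, with those for $j=K$ set to false. We check the discriminant in phases $j=1,\dots,K$, keeping a counter for the cost. Phase $j$ reads only the at most $wm$ variables of $S_{j-r},\dots,S_j$ and handles one trace at a time, in the notation of Theorem~\ref{thm:upper}.
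\begin{itemize}
\item If $t_i\ge j+w$, it checks with a chain of OR gates that $S_j$ hits $R_i$.
\item If $t_i=j$, it scans $h=\max\{1,j-r\},\dots,j$ with such chains, keeping one bit that records whether the trace has been labeled. At the first $h$ for which $S_h$ misses $R_i$, it rejects if $d_i(h)=0$, and otherwise adds $c_i(h)$ to the counter. It also rejects if there is no such $h$.
\end{itemize}
At the end, the counter is compared with $\theta$.

This check is a fixed sequence of polynomially many steps. Each step is a circuit of $O(\log(|I|/\gamma))$ binary gates, which reads only the outputs of the preceding step and the variables of its phase. Introduce a variable and the usual clauses for each gate. For each step, form a bag from its gates, the gates of the preceding step, and the variables of its phase. These bags are a path decomposition of width $wm+O(\log(|I|/\gamma))$.

Each such formula can be decided in time $2^{cwm}\poly(|I|,1/\gamma)$. We search for the least satisfiable $\theta$ and then fix the variables one at a time to obtain a discriminant. If no threshold is satisfiable, any discriminant is optimal.

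\emph{Equivalence.} If $\pi=1$, the bounds give $e_w=w-1$. If $\pi<1$, then $e_w\le w\pi<w-1$ for every $w>1/(1-\pi)$. \qed
\end{proof}

\section{Case Study: Gaussian Noise}\label{sec:gauss}

The label distributions in~\cite{TCCST} come from Gaussian measurements. Cutting off the tails after a few standard deviations gives an instance of small width, provided the time intervals are not much shorter than the standard deviation.

\paragraph{Research Question.}
\begin{framed}
\noindent Can we still achieve time $2^{O(m)}\poly(K,N)$ if the tails are kept?
\end{framed}

\paragraph{Methodology.}
Fix a rational $\sigma\in(0,1]$. Label $j\in[K]$ stands for the real numbers whose nearest point in $[K]$ is $j$. A \emph{Gaussian trace} is specified by a valuation and a mean $t\in[K]$. Its distribution $d^t$ is that of the label of a normal variable with mean $t$ and standard deviation $\sigma$.

Put $c(t,j)=-\ln d^t(j)$, so that maximizing likelihood means minimizing total cost. These costs are nonnegative and $O(K^2)$, and they can be approximated to polynomially many bits in polynomial time. For a standard normal variable $Z$, we have $d^t(t)\ge\Pr[|Z|\le1/2]>0.38$, and $d^t(j)\le\Pr[Z\ge1/2]<0.31$ for $j\ne t$. Hence
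\begin{equation}\label{eq:gap}
c(t,j)\ge c(t,t)+1/5\qquad\text{for }j\ne t.
\end{equation}

\paragraph{Findings.}
Under standard assumptions the answer is negative, however small the constant $\sigma$ is.

\begin{theorem}\label{thm:gauss}
Fix a rational $\sigma\in(0,1]$. Suppose an algorithm finds, for Gaussian traces, a discriminant with at least half the maximum likelihood. If it runs in time $2^{O(m)}\poly(K,N)$, then $\mathrm{P}=\mathrm{NP}$. If it runs in time $f(K)2^{O(m)}\poly(N)$ for a computable $f$, then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}

\begin{proof}
We reduce from finding a clique of size $\kappa\le\nu$ in a simple graph with $\nu$ vertices. This problem is NP-hard, and W[1]-hard with parameter $\kappa$~\cite{DF}. It suffices to give a polynomial-time reduction with $K=2\kappa+1$ and $m=O(\log\nu)$.

Use the guards of Section~\ref{sec:encode} with $k=2\kappa$ rows. The first $\kappa$ rows have one color, and the others have a second color. Let $U$ be the disjoint union of two sets $U_1,U_2$ of $\lceil\log\nu\rceil$ columns. A subset of $U$ encodes a pair of binary strings, which we read as vertex names. For a guarded discriminant, let $V$ be the number of the following requirements that fail:
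\begin{itemize}
\item $X_i\subseteq U_1$, for each $i\in[\kappa]$;
\item $X_{\kappa+j}\subseteq U_2$, for each $j\in[\kappa]$;
\item for all $i,j\in[\kappa]$, the set $X_i\cup X_{\kappa+j}$ encodes two vertices, which are equal if $i=j$ and adjacent otherwise.
\end{itemize}
The value $V=0$ is attainable exactly when there is a clique of size $\kappa$.

Let $y_{j,Q}\in\{0,1\}$ indicate that $X_j$ hits $Q$. By M\"obius inversion, every Boolean function of a set $X\subseteq U$ is an integer combination of the indicators that $X$ misses $Q$, for $Q\subseteq U$. The coefficients have magnitude at most $2^{|U|}=\poly(\nu)$. The indicator that $X_i\cup X_j$ misses $Q$ is $(1-y_{i,Q})(1-y_{j,Q})$. So, up to an additive constant, $V$ is a combination of the monomials $y_{j,Q}$ and the monomials $y_{i,Q}y_{j,Q}$ with $i\le\kappa<j$. Its coefficients are polynomially bounded and computable in polynomial time.

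Under a guarded discriminant, \eqref{eq:address} shows that the traces with mean $t$ and valuations $R(\{j\},Q)$ and $R(\{i,j\},Q)$ have the respective costs
\begin{gather*}
c(t,j)+\big(c(t,K)-c(t,j)\big)\,y_{j,Q},\\
c(t,i)+\big(c(t,j)-c(t,i)\big)\,y_{i,Q}+\big(c(t,K)-c(t,j)\big)\,y_{i,Q}\,y_{j,Q}.
\end{gather*}
By \eqref{eq:gap}, the leading coefficient is at least $1/5$ for $t=j$ and at most $-1/5$ for $t=K$. We can therefore match each quadratic term of $V$ with a nonnegative multiple of a cost of the second kind. We then correct the linear terms with nonnegative multiples of costs of the first kind. This gives $M=\poly(\nu)$ traces and polynomially bounded weights $\alpha_1,\dots,\alpha_M\ge0$ whose weighted cost is $V$ plus a constant on all guarded discriminants.

Let $C=\poly(\nu)$ be an integer bounding all $c(t,j)$, and put $A=2MC+1$. Compute nonnegative integers $n_s$ with $|n_s-A\alpha_s|\le1$, and include $n_s$ copies of trace $s$. On guarded discriminants, the total cost of these copies is $AV$ plus a constant, up to an error of at most $MC$. A guarded discriminant with $V\ge1$ thus costs at least $1$ more than any with $V=0$.

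Finally, include $5(C\sum_s n_s+1)$ copies of each $E_j$ with mean $j$, and of each $E_{j,g}$ with mean $K$. A guarded discriminant labels all these traces with their means, and an unguarded one fails to do so for some of them. By \eqref{eq:gap}, every unguarded discriminant now costs at least $1$ more than every guarded one.

The algorithm returns a discriminant whose cost is within $\ln2<1$ of the minimum. It is therefore guarded, and it has $V=0$ exactly when the clique exists. \qed
\end{proof}

\section{Related Work}

\paragraph{Trace Discrimination and Rule Learning.}
The problem, its NP-hardness and the two-label ILP are due to Tizpaz-Niari et al.~\cite{TCCST}. We know of no earlier analysis in terms of the overlap between labels. Conjunctive discriminants are a form of Rivest's decision lists~\cite{Rivest}. Exact methods for rule lists~\cite{Angelino} and parameterized algorithms for smallest interpretable models~\cite{Ordyniak} address different objectives. Using examples to force the structure of a fixed number of conjunctions goes back to Pitt and Valiant~\cite{PV}. Theorem~\ref{thm:gauss} is similar in spirit to the hardness of minimizing a DNF given by its truth table (see~\cite{Allender}), where the number of variables is also logarithmic.

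\paragraph{Extended Formulations.}
Turning a dynamic program into a flow LP is standard~\cite{MRC}, and the predicate-by-predicate selection of a subset in Theorem~\ref{thm:upper} follows Yates's method~\cite{Yates}. Fiorini et al.~\cite{Fiorini} proved an exponential lower bound for the correlation polytope, and Kaibel and Weltge~\cite{KW} obtained the bound $1.5^m$ for $m$ variables. That polytope is affinely equivalent to the two-label polytope of all traces with one or two false predicates, so their bound applies here. Theorem~\ref{thm:lp} reaches the optimal base $2$ for two labels, and the optimal base $2^{w-1}$ for every width.

The matrix in Lemma~\ref{lem:polytope} is a unique-intersection version of lopsided set disjointness~\cite{MNSW}. Related matrices, obtained by composing a function with a gadget, underlie the bounds in~\cite{CLRS,GJW}. Faenza et al.~\cite{FMP} give existential lower bounds on formulations in terms of treewidth. Our application needs an explicit bound that loses no fixed factor in the exponent.

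\paragraph{Optimality of Dynamic Programming.}
Carrying a grouped assignment along a path while testing clauses is the method of Lokshtanov et al.~\cite{LMS}. Encoding assignments by subsets of fixed size, and clauses by sets to be hit, follows Cygan et al.~\cite{Cygan}. Lampis~\cite{Lampis} introduced the Primal Pathwidth SETH and proved many problems equivalent to it. The form of our equivalence follows his results on automata intersection, where one reduction is tight and the other loses an additive constant in the parameter. The new step here is to realize $w-1$ full tracks in a list of monotone conjunctions, using only traces of width $w$.

\section{Conclusion}

\paragraph{Summary.}
When each measurement spans at most $w$ consecutive labels, maximum likelihood discrimination takes time $2^{(w-1)m}$ up to polynomial factors. This exponent is optimal for exact LP formulations. For general algorithms deciding feasibility, it is optimal at every width exactly when the Primal Pathwidth SETH holds. With untruncated Gaussian noise, no constant exponent is possible unless $\mathrm{P}=\mathrm{NP}$.

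\paragraph{Future Work.}
Apart from the two-label case, our bounded-width instances use many more than $w$ labels. The number is a constant in Theorem~\ref{thm:lp} and grows with the input in Theorem~\ref{thm:time}. The exact exponents for a given small $K\ge3$ remain open. We have also kept the order of the labels fixed, and it would be useful to know the cost of optimizing that order. Finally, all our lower bounds concern worst-case instances. Traces of real programs may have structure that allows faster methods.

\begin{thebibliography}{99}

\bibitem{Allender}
E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, M. Saks. Minimizing disjunctive normal form formulas and $\mathrm{AC}^0$ circuits given a truth table. \emph{SIAM J. Comput.} 38, 2008.

\bibitem{Angelino}
E. Angelino, N. Larus-Stone, D. Alabi, M. Seltzer, C. Rudin. Learning certifiably optimal rule lists for categorical data. arXiv:1704.01701, 2017.

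\bibitem{CLRS}
S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM} 63, 2016.

\bibitem{Cygan}
M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms} 12, 2016.

\bibitem{DF}
R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoret. Comput. Sci.} 141, 1995.

\bibitem{FMP}
Y. Faenza, G. Mu\~noz, S. Pokutta. New limits of treewidth-based tractability in optimization. \emph{Math. Program.} 191, 2022.

\bibitem{Fiorini}
S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.

\bibitem{GJW}
M. G\"o\"os, R. Jain, T. Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.} 47, 2018.

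\bibitem{KW}
V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53, 2015.

\bibitem{Lampis}
M. Lampis. The primal pathwidth SETH. In \emph{SODA}, 2025. arXiv:2403.07239.

\bibitem{LMS}
D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Trans. Algorithms} 14, 2018.

\bibitem{MRC}
R. K. Martin, R. L. Rardin, B. A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38, 1990.

\bibitem{MNSW}
P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.} 57, 1998.

\bibitem{SH}
MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{Ordyniak}
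S. Ordyniak, G. Paesani, M. Rychlicki, S. Szeider. A general theoretical framework for learning smallest interpretable models. In \emph{AAAI}, 2024.

\bibitem{PV}
L. Pitt, L. G. Valiant. Computational limitations on learning from examples. \emph{J. ACM} 35, 1988.

\bibitem{RingCSP}
A refutation of \#ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699, 2026.

\bibitem{Rivest}
R. L. Rivest. Learning decision lists. \emph{Machine Learning} 2, 1987.

\bibitem{TCCST}
S. Tizpaz-Niari, P. {\v C}ern\'y, B.-Y. E. Chang, S. Sankaranarayanan, A. Trivedi. Discriminating traces with time. In \emph{TACAS}, 2017. arXiv:1702.07103.

\bibitem{Yannakakis}
M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. Syst. Sci.} 43, 1991.

\bibitem{Yates}
F. Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.

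\end{thebibliography}
\end{document}
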